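\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EH}{\mathbb{E}_{\mathrm{HS}}}

\begin{document}

\title{Random density matrices from coupled kicked tops: Proof of the Marchenko--Pastur, Page and mean root fidelity laws for random product initial states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations have long indicated that the reduced states of coupled kicked tops have the spectrum, entropy and mutual distances of Hilbert--Schmidt random density matrices. We prove this for two large spins of comparable size that start in a Haar-random product state. For any kick strengths and any nonzero coupling, the Marchenko--Pastur law, Page's entropy, and the random matrix values of the mean root fidelity and mean-square Bures distance hold asymptotically after every fixed number $t\ge2$ of kicks. The Marchenko--Pastur law fails after one kick. For almost all parameters, and for an explicit dense set of them, the same laws hold in the infinite-time average. No chaos is assumed. The proof rests on a necessary and sufficient condition for a bipartite unitary to produce the Marchenko--Pastur law from random product states. In particular, if the mean purity of the output has its random matrix value to leading order, then so have its spectral density and its root fidelity with every fixed state.
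\end{abstract}

\maketitle

\section{Introduction}

How well two quantum states can be told apart is commonly expressed through their fidelity $\mathcal F$ or their Bures distance $d_B$,
\begin{equation}
\sqrt{\mathcal F(\rho,\sigma)}=\tr\sqrt{\sqrt\sigma\rho\sqrt\sigma},\qquad
d_B^2(\rho,\sigma)=2-2\sqrt{\mathcal F(\rho,\sigma)}.
\end{equation}
Reference values for such quantities come from random states. The partial trace of a Haar-random vector of $\mathcal H_n\otimes\mathcal H_m$, $n\le m$, defines the Hilbert--Schmidt (HS) ensemble of $n$-dimensional density matrices. In high dimensions its purity is close to $1/n+1/m$~\cite{Lubkin}, its spectrum follows the Marchenko--Pastur (MP) law~\cite{MP}, and its entropy is close to Page's value $\ln n-n/2m$~\cite{Page}. Its fidelity was studied in Refs.~\cite{ZS,PPZ}. Laha, Aggarwal and Kumar~\cite{LAK} found the exact spectral density of $\sqrt\sigma\rho\sqrt\sigma$ and the exact mean root fidelity, for $\sigma$ either fixed or random. The variance followed in Ref.~\cite{LK}.

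Much of the physical interest of these formulas lies in the observation that deterministic systems obey them. The standard example is a pair of coupled kicked tops~\cite{MS}. Bandyopadhyay and Lakshminarayan~\cite{BL} found the MP law and the corresponding entropy numerically in this system, and Refs.~\cite{LAK,LK} found the same agreement for the Bures distance. The usual explanation is the random matrix conjecture for chaotic systems; see also Refs.~\cite{TMD,HKFB}. However, Demkowicz-Dobrza\'nski and Ku\'s~\cite{DK} observed that for Haar-random product initial states the late-time linear entropy hardly depends on whether the tops are chaotic.

To our knowledge, none of these laws has been proved for the coupled tops. General equilibration bounds~\cite{LPSW} are informative for $n\ll m$, where the HS ensemble collapses onto the maximally mixed state. For comparable dimensions there are exact results at the level of the purity. Its average over product inputs is the entangling power, which can be expressed through operator entanglement~\cite{ZZF,Zanardi} and which grows when random local gates are inserted between interactions~\cite{JMZL}. If the absence of resonances is assumed, its long-time average can be written in terms of the eigenvectors~\cite{DK,SAZ}. The entropy and the root fidelity, in contrast, depend on a whole spectrum.

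In this work we prove the random matrix laws for the coupled tops with Haar-random product initial states, for large spins of comparable size. The dynamics contains no randomness. We first characterize the unitaries which produce the MP law from such states, and show that they also reproduce the spectral densities and mean root fidelities of Ref.~\cite{LAK} asymptotically. We then show that the tops meet this condition after any fixed number $t\ge2$ of kicks, whenever the coupling is nonzero. Finally, for almost all parameters, we prove enough nonresonance to pass from short times to the infinite-time average. The simulations of Ref.~\cite{LAK} start from spin-coherent states, and that choice is not covered here.

Our criterion is an analogue of the fourth moment theorems of classical and free probability~\cite{NP,KNPS}. Gaussian interpolation for structured random matrices is used in Ref.~\cite{BBvH}, and rearrangements of the coefficient tensor are used in Ref.~\cite{BLNvH} to bound the norm of a matrix chaos. Limit laws for special bilinear matrices, such as entrywise products of Toeplitz and Hankel matrices, appear in Refs.~\cite{BM,Mukherjee}. The use of a finite time average to control eigenvectors is borrowed from quantum ergodicity~\cite{Zelditch}.

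Section~\ref{SecGen} treats a general bipartite unitary, and Sec.~\ref{SecKT} the coupled kicked tops. Section~\ref{SecSum} gives a summary and outlook. Three technical steps are carried out in the Appendices.

\section{Fidelity statistics generated by a fixed unitary}
\label{SecGen}

Let $n\le m$. We identify a vector of $\mathcal H_n\otimes\mathcal H_m$ with its $n\times m$ matrix of components $X$, so that its reduced state is $XX^\dagger$. Schatten norms are written $\|\cdot\|_p$. In this section $C$ denotes absolute constants.

For an operator $W$ on $\mathcal H_n\otimes\mathcal H_m$, let $W_{ab}$ be the $n\times m$ matrix of the vector $W|a,b\rangle$. Let $u\in\mathbb C^n$ and $v\in\mathbb C^m$ have independent standard complex Gaussian entries, and put
\begin{equation}
X_W=W(u\otimes v)=\sum_{a,b}u_av_bW_{ab}.
\end{equation}
If $V$ is unitary, then $\rho_V=X_VX_V^\dagger/(|u|^2|v|^2)$ is the reduced state obtained by applying $V$ to a Haar-random product state. We write $\E$ for the Gaussian average and $\EH$ for the average over the HS ensemble.

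Let $W^R$ be the block matrix with block $W_{ab}$ in row $a$ and column $b$. Let $W^\Gamma$ have the same block in row $b$ and column $a$. Up to the ordering of indices, these are the realignment and the partial transpose of $W$. We define two norms,
\begin{equation}
\label{norms}
N(W)=\left(\frac{\|W^R\|_4^4+\|W^\Gamma\|_4^4}{nm^2}\right)^{1/4},\qquad
\eta(V)=\min_W\left\{\frac{\|V-W\|_2}{\sqrt{nm}}+N(W)\right\},
\end{equation}
where the minimum is over all operators. Both norms are unchanged by taking the adjoint. For unitary $V$,
\begin{equation}
\label{range}
n^{-1/4}\le\eta(V)\le1.
\end{equation}
The upper bound comes from $W=0$. The lower bound holds because $W^R$ has rank at most $n^2$, so that $N(W)\ge n^{-1/4}\|W\|_2/\sqrt{nm}$.

The meaning of $N$ is seen from Wick's theorem, whose four pairings give
\begin{equation}
\label{wick}
\E\|X_W\|_4^4=\Big\|\sum W_{ab}W_{ab}^\dagger\Big\|_2^2+\Big\|\sum W_{ab}^\dagger W_{ab}\Big\|_2^2+nm^2N(W)^4.
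\end{equation}
For a unitary this is the entangling-power formula of Refs.~\cite{ZZF,Zanardi},
\begin{equation}
\label{purity}
N(V)^4=n\left[\Big(1+\frac1n\Big)\Big(1+\frac1m\Big)\E\tr\rho_V^2-\frac1n-\frac1m\right].
\end{equation}
Thus $N$ measures the excess purity, and $\eta$ is a version of it which ignores a small part of $V$.

If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $\sqrt\sigma\rho\sqrt\sigma$, we set
\begin{equation}
L_f(\rho,\sigma)=\frac1n\sum_{j=1}^nf\big(n\sqrt{\lambda_j}\big),
\end{equation}
which is symmetric in $\rho$ and $\sigma$. The choice $f(x)=x$ gives $\sqrt{\mathcal F}$. General $f$ test the spectral density, and $\EH L_f$ is an integral against the density calculated in Ref.~\cite{LAK}.

\subsection{A fixed density matrix and an evolved density matrix}

\begin{theorem}
\label{Thm1}
For all $n\le m$, every unitary $V$, every density matrix $\sigma$ and every real $1$-Lipschitz function $f$,
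\begin{equation}
\label{main}
\E\,\big|L_f(\rho_V,\sigma)-\EH L_f(\rho,\sigma)\big|\le C\,\eta(V)^{1/7}.
\end{equation}
\end{theorem}

We write $\eta=\eta(V)$ and prove this in four steps.

\subsubsection{Reduction to Gaussian averages}

Denote singular values by $s_j$, and let
\[
\Psi_{f,M}(X)=\frac1n\sum_{j=1}^nf\big(s_j(MX/\sqrt m)\big).
\]
For $M=\sqrt{n\sigma}$ and a unit vector $\psi$ we have $\Psi_{f,M}(\sqrt{nm}\,\psi)=L_f(\psi\psi^\dagger,\sigma)$. Mirsky's inequality $\sum_j|s_j(A)-s_j(B)|\le\|A-B\|_1$~\cite{Bhatia} gives
\begin{equation}
\label{lip}
|\Psi_{f,M}(X)-\Psi_{f,M'}(X')|\le\frac{\|MX-M'X'\|_1}{n\sqrt m}.
\end{equation}
When $M'=M$ and $\|M\|_2^2\le n$, the right side is at most $\|X-X'\|_2/\sqrt{nm}$.

Let $Z$ be an independent $n\times m$ matrix of standard complex Gaussians, so that $ZZ^\dagger/\|Z\|_2^2$ is HS distributed. By Eq.~\eqref{lip}, rescaling $X_V$ or $Z$ to norm $\sqrt{nm}$ changes $\Psi_{f,M}$ by at most $Cn^{-1/2}$ in mean absolute value. Also, the squared gradient of $\Psi_{f,M}(X_V)$ with respect to $(u,v)$ is at most $(|u|^2+|v|^2)/nm$. Its variance is therefore at most $C/n$ by the Gaussian Poincar\'e inequality. In view of Eq.~\eqref{range}, it remains to prove
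\begin{equation}
\label{goal}
|\E\Psi_{f,M}(X_V)-\E\Psi_{f,M}(Z)|\le C\eta^{1/7}.
\end{equation}

\subsubsection{Trimming the approximating operator}

For every operator $W'$ there is an operator $W$ such that
\begin{equation}
\label{trim}
\|V-W\|_2\le5\|V-W'\|_2,\quad N(W)\le N(W'),\quad
\sum W_{ab}W_{ab}^\dagger\le4m,\quad\sum W_{ab}^\dagger W_{ab}\le4n.
\end{equation}
To see this, let $P$ be the spectral projection of $\sum W'_{ab}W_{ab}'^\dagger$ for $(4m,\infty)$. Then
\[
\|(P\otimes1)V\|_2^2=m\tr P\le\tfrac14\|(P\otimes1)W'\|_2^2,
\]
and the triangle inequality gives $\|(P\otimes1)W'\|_2\le2\|V-W'\|_2$. The same argument applies to the spectral projection $Q$ of $\sum W_{ab}'^\dagger W'_{ab}$ for $(4n,\infty)$. Hence $W_{ab}=(1-P)W'_{ab}(1-Q)$ satisfies Eq.~\eqref{trim}.

We apply this to a minimizer in Eq.~\eqref{norms}. Then $\|V-W\|_2\le5\eta\sqrt{nm}$, $N(W)\le\eta$ and $\|W\|_2^2\le4nm$.

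\subsubsection{Interpolation}

Fix a real $\omega$ and an $n\times n$ matrix $M$. Put $\ell=|\omega|\,\|M\|_\infty$ and
\[
G(X)=\frac1n\tr\cos\left[\frac{\omega}{\sqrt m}\begin{pmatrix}0&MX\\X^\dagger M^\dagger&0\end{pmatrix}\right]
=2\Psi_{\cos(\omega\,\cdot),M}(X)+\frac{m-n}{n}.
\]
We claim that
\begin{equation}
\label{cos}
|\E G(X_W)-\E G(Z)|\le C(\ell^2+\ell^3)\,\eta.
\end{equation}

Let $G'(A)$, $G''(A;E)$ and $G'''(A,B;E)$ be the derivatives of $G$ with respect to $X$ in the directions $A,B$, and with respect to $\bar X$ in the direction $\bar E$. Apply Duhamel's formula to the two exponentials in the cosine. It shows that $G''$ is an average of expressions of the first of the following forms, and that $G'''$ is an average of expressions of the other two:
\begin{equation}
\label{words}
\frac{\ell^2}{nm}\tr(E^\dagger T_1AT_2),\qquad
\frac{\ell^3}{nm^{3/2}}\tr(E^\dagger T_1AT_2BT_3),\qquad
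\frac{\ell^3}{nm^{3/2}}\tr(E^\dagger T_1BT_2AT_3).
\end{equation}
Here the $T_i$ are blocks of unitaries, multiplied by phases and by $M/\|M\|_\infty$ or its adjoint. They are contractions which depend on $X$ but not on $A,B,E$.

Put $X_s=\sqrt s\,X_W+\sqrt{1-s}\,Z$, $A_a=\sum_bv_bW_{ab}$ and $B_b=\sum_au_aW_{ab}$. Then
\[
\frac{d}{ds}\E G(X_s)=\mathrm{Re}\,\E\,G'\big(X_W/\sqrt s-Z/\sqrt{1-s}\big),
\]
with all derivatives evaluated at $X_s$. Gaussian integration by parts in $u$ turns the first term into $\sum_aG''(A_a;A_a)=\sum_{a,b}\bar v_bG''(A_a;W_{ab})$. We integrate this by parts once more, in $v$. For the second term we integrate by parts in the coordinates of $Z$ with respect to the orthonormal basis $\{V_{ab}\}$. The result is
\begin{equation}
\label{deriv}
\frac{d}{ds}\E G(X_s)=\mathrm{Re}\,\E\sum_{a,b}\Big[G''(W_{ab};W_{ab})-G''(V_{ab};V_{ab})+\sqrt s\,G'''(A_a,B_b;W_{ab})\Big].
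\end{equation}
By Eq.~\eqref{words}, the first two terms together contribute at most
\[
\frac{\ell^2}{nm}\|W-V\|_2\big(\|W\|_2+\|V\|_2\big)\le15\ell^2\eta.
\]

For the last term, let $\mathbf A$ be the block column formed by the $A_a$ and $\mathbf B$ the block row formed by the $B_b$. The block matrix with entries $A_aT_2B_b$ is the product $\mathbf AT_2\mathbf B$. H\"older's inequality therefore gives, for arbitrary contractions,
\begin{equation}
\label{holder}
\Big|\sum_{a,b}\tr(W_{ab}^\dagger T_1A_aT_2B_bT_3)\Big|\le\|W^R\|_4\,\|\mathbf A\|_2\,\|\mathbf B\|_4.
\end{equation}
We have $\|W^R\|_4\le\eta(nm^2)^{1/4}$ and $\E\|\mathbf A\|_2^2=\|W\|_2^2\le4nm$. Wick's theorem gives
\[
\E\|\mathbf B\|_4^4=\Big\|\sum W_{ab}W_{ab}^\dagger\Big\|_2^2+\|W^R\|_4^4\le17nm^2.
\]
So the mean of the right side of Eq.~\eqref{holder} is at most $C\eta\,nm^{3/2}$. For the opposite order we use the column of the $B_b$, the row of the $A_a$, and $W^\Gamma$, and obtain the same bound. Integrating Eq.~\eqref{deriv} over $s$ proves Eq.~\eqref{cos}.

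\subsubsection{Smoothing}

Let $h=\eta^{1/7}$ and $M=\sqrt{n\sigma}$, and assume without loss that $f(0)=0$. We make four replacements in Eq.~\eqref{goal}, each at a cost of at most $Ch$.

First, let $P$ be the spectral projection of $M$ for $(1/h,\infty)$, and replace $M$ by $M'=M(1-P)$. Since $\tr P\le nh^2$, we have $\E\|MPX\|_1\le\sqrt n\,(m\tr P)^{1/2}\le hn\sqrt m$ for both $X=X_V$ and $X=Z$. Equation~\eqref{lip} then bounds the cost. Second, replace $X_V$ by $X_W$, which costs at most $5\eta$.

Third, replace $f$ by an even $1$-Lipschitz function $f_1$ which equals $f$ on $[0,1/h]$ and vanishes beyond $2/h$. Then $|f(x)-f_1(x)|\le2hx^2$ for $x\ge0$, while $\E\|M'X\|_2^2\le4nm$ for $X=X_W$ and $X=Z$. Fourth, convolve $f_1$ with a Gaussian of width $h$.

The resulting function has the form $\int c(\omega)\cos(\omega x)\,d\omega$. The Cauchy--Schwarz inequality and Plancherel's theorem give, for $k=2,3$,
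\[
\int|\omega|^k|c(\omega)|\,d\omega\le C\|f_1'\|_{L^2}\,h^{1/2-k}\le Ch^{-k}.
\]
As $\|M'\|_\infty\le1/h$, Eq.~\eqref{cos} bounds the remaining difference by $C\eta h^{-6}=Ch$. This proves Theorem~\ref{Thm1}.

\subsection{Two evolved density matrices}

Let $V_1,V_2$ act on independent random product states of two systems with dimensions $(n,m_1)$ and $(n,m_2)$. We apply Theorem~\ref{Thm1} first to $V_1$ with $\sigma=\rho_{V_2}$, and then to $V_2$ with $\sigma$ drawn from the HS ensemble. This gives
\begin{equation}
\label{two}
\E\,\big|L_f(\rho_{V_1},\rho_{V_2})-\EH L_f(\rho_1,\rho_2)\big|\le C\big[\eta(V_1)^{1/7}+\eta(V_2)^{1/7}\big],
\end{equation}
where $\rho_1,\rho_2$ are independent HS states. For $f(x)=x$ the reference value is the formula of Ref.~\cite{LAK},
\begin{equation}
\label{LAKformula}
\EH\sqrt{\mathcal F}=\frac{2}{(nm_1)_{1/2}(nm_2)_{1/2}}\sum_{k=1}^n
\frac{(-1)^{n-k}(k)_{1/2}(k+m_1-n)_{1/2}(k+m_2-n)_{1/2}}{\Gamma(n-k+1)\,\Gamma(k-n+1/2)},
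\end{equation}
with $(x)_{1/2}=\Gamma(x+1/2)/\Gamma(x)$.

\subsection{A necessary and sufficient condition}

For $m/n\to c$, the limiting eigenvalue distribution of $n\rho$ in the HS ensemble is the MP law. It is supported in $[0,4]$, with mean $1$ and second moment $1+1/c$.

\begin{theorem}
\label{Thm2}
Consider a sequence of unitaries $V$ with $n\to\infty$ and $m/n\to c\in[1,\infty)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\eta(V)\to0$.
\item[(ii)] The left side of Eq.~\eqref{main} tends to zero, uniformly in $\sigma$ and in $1$-Lipschitz $f$.
\item[(iii)] The mean eigenvalue distribution of $n\rho_V$ converges weakly to the MP law.
\end{enumerate}
All three hold if $\E\tr\rho_V^2=(1+o(1))(1/n+1/m)$.
\end{theorem}

Theorem~\ref{Thm1} shows that (i) implies (ii), and taking $\sigma$ maximally mixed gives (iii). The implication from (iii) to (i) is proved in Appendix~\ref{AppA}. The last assertion follows from Eq.~\eqref{purity} and $\eta\le N$.

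\subsection{From short times to the infinite-time average}

Let $U$ be unitary, with orthonormal eigenvectors $\phi_k$ and eigenvalues $e^{i\theta_k}$. A bar denotes the average $\lim_{T\to\infty}T^{-1}\sum_{t=1}^T$, which exists for every continuous function of $U^t$. We call a set of indices \emph{nonresonant} if, within it, $\theta_k+\theta_l\equiv\theta_{k'}+\theta_{l'}\pmod{2\pi}$ holds only when $(k',l')$ is $(k,l)$ or $(l,k)$.

\begin{theorem}
\label{Thm3}
Suppose that, after at most $\delta nm$ indices are discarded, the others can be divided into $g$ nonresonant sets. Then for any integers $t_1,\dots,t_T$,
\begin{equation}
\label{long}
\overline{\eta(U^t)}\le\sqrt\delta+g\,(4\xi)^{1/4},\qquad
\xi=\frac1{T^2}\sum_{i,j=1}^T\eta(U^{t_i-t_j})^2.
\end{equation}
\end{theorem}

\begin{proof}
Put $\varrho_k=\phi_k\phi_k^\dagger$ and $\tilde\varrho_k=\phi_k^\dagger\phi_k$. As in Ref.~\cite{SAZ}, the relevant quantities are
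\[
\Sigma_1=\sum_{k,l}(\tr\varrho_k\varrho_l)^2,\qquad\Sigma_2=\sum_{k,l}(\tr\tilde\varrho_k\tilde\varrho_l)^2,
\]
summed over all indices. Completeness gives $\sum\varrho_k=m$ and $\sum\tilde\varrho_k=n$. Since each trace lies in $[0,1]$, both sums are at most $nm^2$.

We first improve this bound by the factor $\xi$. Consider the positive quadratic form
\[
Q(W)=\sum_k\tr\big[(\varrho_k\otimes1)W(\varrho_k\otimes1)W^\dagger\big]
=\tr\Big[\Big(\sum_k\varrho_k\otimes\varrho_k^T\Big)W^RW^{R\dagger}\Big].
\]
The first expression is at most $m\|W\|_2^2$, because $\varrho_k\le1$. The second is at most $\Sigma_1^{1/2}\|W^R\|_4^2\le nm^2N(W)^2$. The triangle inequality for $Q^{1/2}$ therefore gives $Q(V)\le nm^2\eta(V)^2$. On the other hand,
\[
Q(U^t)=\sum_{k,l,l'}e^{it(\theta_{l'}-\theta_l)}\big|\langle\phi_l|\varrho_k\otimes1|\phi_{l'}\rangle\big|^2.
\]
Averaging over $t=t_i-t_j$ makes every term nonnegative, and the terms with $l=l'$ add up to $\Sigma_1$. Hence $\Sigma_1\le nm^2\xi$. The same argument on the second tensor factor gives $\Sigma_2\le nm^2\xi$.

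Now let $I$ be a nonresonant set. For any matrices $T_k$, only paired indices survive the time average, so
\[
\overline{\Big\|\sum_{k\in I}e^{it\theta_k}T_k\Big\|_4^4}
=\Big\|\sum_{k\in I}T_kT_k^\dagger\Big\|_2^2+\Big\|\sum_{k\in I}T_k^\dagger T_k\Big\|_2^2-\sum_{k\in I}\|T_k\|_4^4.
\]
The two rearrangements of $U_I^t=\sum_{k\in I}e^{it\theta_k}|\phi_k\rangle\langle\phi_k|$ have this form, with $T_k=\phi_k\otimes\bar\phi_k$ and $T_k=\phi_k\otimes\phi_k^\dagger$. The first contributes at most $\Sigma_1+\Sigma_2$. The second contributes at most $2\sum_{k,l}\tr(\varrho_k\varrho_l)\tr(\tilde\varrho_k\tilde\varrho_l)\le\Sigma_1+\Sigma_2$. Thus
\begin{equation}
\label{class}
\overline{N(U_I^t)^4}\le4\xi\le4.
\end{equation}
Taking $W=\sum_IU_I^t$ in Eq.~\eqref{norms} proves Eq.~\eqref{long}.
\end{proof}

\section{Coupled kicked tops}
\label{SecKT}

We take the model used in Refs.~\cite{MS,BL,LAK}. The tops have spins $j_1\le j_2$, so that $n=2j_1+1$ and $m=2j_2+1$. The Floquet operator is
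\begin{equation}
\label{floq}
U=e^{-iH_0}\,e^{-i\frac\pi2(J_{y_1}+J_{y_2})},\qquad
H_0=\alpha J_{z_1}^2+\beta J_{z_2}^2+\gamma J_{z_1}J_{z_2},
\end{equation}
where $\alpha=\kappa_1/2j_1$, $\beta=\kappa_2/2j_2$ and $\gamma=\epsilon/\sqrt{j_1j_2}$. Here $\kappa_1,\kappa_2$ are the kick strengths and $\epsilon$ is the coupling.

Let $\rho(t)=\rho_{U^t}$ be the state of the first top after $t$ kicks, starting from a Haar-random product state. With $S(\rho)=-\tr\rho\ln\rho$, we measure its deviation from random matrix theory by
\begin{equation}
\mathcal E(t)=\sup_{\sigma,f}\E\big|L_f(\rho(t),\sigma)-\EH L_f(\rho,\sigma)\big|
+\E\Big|S(\rho(t))-\ln n+\frac n{2m}\Big|.
\end{equation}
The supremum is over all density matrices $\sigma$ and all $1$-Lipschitz $f$.

\begin{theorem}
\label{Thm4}
Fix real $\kappa_1,\kappa_2$ and $\epsilon\ne0$, and let $j_1\to\infty$ with $j_2/j_1\to c\in[1,\infty)$.
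\begin{enumerate}
\item[(a)] For every fixed $t\ge2$, we have $\mathcal E(t)\to0$.
\item[(b)] The mean eigenvalue distribution of $n\rho(1)$ does not converge to the MP law.
\item[(c)] For Lebesgue-almost every $(\kappa_1,\kappa_2,\epsilon)$, we have $\overline{\mathcal E(t)}\to0$. This also holds whenever $\kappa_1/2^{1/3}$, $\kappa_2/2^{2/3}$ and $\epsilon$ are nonzero rational numbers.
\end{enumerate}
\end{theorem}

In (c), the infinite-time average is taken before the limit of large spins. The proof shows that $\eta(U^t)\to0$ in case (a) and $\overline{\eta(U^t)}\to0$ in case (c). By Eq.~\eqref{two}, the root fidelity between two independently prepared systems then approaches Eq.~\eqref{LAKformula} in the same sense. For equal spins its limit is $3/4$~\cite{PPZ}, so the mean-square Bures distance tends to $1/2$. The first term of $\mathcal E$ is controlled by Theorem~\ref{Thm1}, and the entropy term is treated in Appendix~\ref{AppC}.

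Part (b) is immediate. Expanding $e^{-iH_0}$ in the spectral projections of $J_{z_1}$ writes $U$ as a sum of $n$ product operators. Thus $U^R$ has rank at most $n$, and $\|U^R\|_{4/3}\le n^{1/4}\sqrt{nm}$. For any $W$,
\[
nm=\|U\|_2^2\le\sqrt{nm}\,\|U-W\|_2+\|U^R\|_{4/3}\|W^R\|_4\le\sqrt{nm}\,\|U-W\|_2+nm\,N(W).
\]
Hence $\eta(U)=1$, and Theorem~\ref{Thm2} applies.

\subsection{A fixed number of kicks}

In this subsection, constants may depend on $t$, on $\kappa_1,\kappa_2,\epsilon$, and on an upper bound for $j_2/j_1$.

\subsubsection{Propagation of coherent states}

The classical phase space consists of pairs $p=(p_1,p_2)$ of unit vectors $p_r=(x_r,y_r,z_r)$, with the uniform probability measure $dp$. The classical map $\Phi$ first sends each $(x_r,y_r,z_r)$ to $(z_r,y_r,-x_r)$. It then turns each vector about the $z$ axis through an angle $\vartheta_r$, computed from the new coordinates by
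\begin{equation}
\label{K}
\begin{pmatrix}\vartheta_1\\\vartheta_2\end{pmatrix}=K\begin{pmatrix}z_1\\z_2\end{pmatrix},\qquad
K=\begin{pmatrix}\kappa_1&\epsilon\sqrt{j_2/j_1}\\\epsilon\sqrt{j_1/j_2}&\kappa_2\end{pmatrix}.
\end{equation}
Let $|p\rangle$ be the product of the two spin-coherent states. We need the estimate
\begin{equation}
\label{egorov}
nm\int|w-\Phi^t(p)|^2\,|\langle w|U^t|p\rangle|^2\,dw\le C/n.
\end{equation}

To prove it, define for a unit vector $\psi$
\[
\Delta(\psi,p)^2=\sum_{r=1,2}\ \sum_{\mu=x,y,z}\|(J_{\mu_r}/j_r-\mu_r)\psi\|^2
=\sum_r\Big[2+\frac1{j_r}-\frac2{j_r}\,p_r\cdot\langle\psi|\mathbf J_r|\psi\rangle\Big].
\]
For $\psi=|p\rangle$ this equals $1/j_1+1/j_2$. It is unchanged when $\psi$ and $p$ are rotated together. The kick leaves the $z$ components unchanged, while
\[
e^{iH_0}J_{+_1}e^{-iH_0}=J_{+_1}e^{i\hat\vartheta_1},\qquad\hat\vartheta_1=\alpha(2J_{z_1}+1)+\gamma J_{z_2}.
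\]
Since $\|J_{+_1}\|_\infty\le2j_1$,
\[
\big\|\big[j_1^{-1}J_{+_1}e^{i\hat\vartheta_1}-(x_1+iy_1)e^{i\vartheta_1}\big]\psi\big\|
\le2\|(\hat\vartheta_1-\vartheta_1)\psi\|+\|(j_1^{-1}J_{+_1}-x_1-iy_1)\psi\|.
\]
The lowering operator and the second top are treated in the same way. It follows that $\Delta(U\psi,\Phi(p))\le C[\Delta(\psi,p)+1/n]$, and so $\Delta(U^t|p\rangle,\Phi^t(p))^2\le C/n$.

For one spin, $(2j+1)\int|w\rangle\langle w|\,dw=1$ and $(2j+1)\int w\,|w\rangle\langle w|\,dw=\mathbf J/(j+1)$. The left side of Eq.~\eqref{egorov} therefore differs from $\Delta(U^t|p\rangle,\Phi^t(p))^2$ by at most $C/n$, which proves the estimate.

\subsubsection{Approximation of the propagator}

For $r,s\in\{1,2\}$, let $D_{rs}(p)$ be the Jacobian determinant of the map $p_s\mapsto(\Phi^t(p))_r$ between spheres, with the other argument held fixed. The following lemma is proved in Appendix~\ref{AppB}.

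\begin{lemma}
\label{LemJ}
Let $t\ge2$ and $\epsilon\ne0$. There are $C,\nu>0$ such that the set where $\min_{r,s}|D_{rs}|<\zeta$ has measure at most $C\zeta^\nu$ for all $\zeta>0$.
\end{lemma}

Put $\zeta=n^{-1/80}$ and $r_0=n^{-2/5}$. Let $\Omega$ be the set of pairs $(w,p)$ for which $|w-\Phi^t(p)|\le r_0$ and all four $|D_{rs}(p)|$ are at least $\zeta$. Define
\[
k(w,p)=1_\Omega(w,p)\,\langle w|U^t|p\rangle,\qquad
W=(nm)^2\iint k(w,p)\,|w\rangle\langle p|\,dw\,dp.
\]
Without the cutoff $1_\Omega$, this formula would give $U^t$. The functions $\sqrt{2j+1}\,\langle a|w\rangle$ are orthonormal on the sphere. Hence the matrix elements of $W/nm$ are the coefficients of $k$ in an orthonormal product system on the four spheres. Bessel's inequality, Lemma~\ref{LemJ} and Eq.~\eqref{egorov} give $\|W\|_2^2\le nm$ and
\[
\frac{\|U^t-W\|_2^2}{nm}\le nm\iint_{\Omega^c}|\langle w|U^t|p\rangle|^2\,dw\,dp\le C\zeta^\nu+\frac C{nr_0^2}.
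\]

For the same reason, $W^R/nm$ is a compression of the integral operator with kernel $k$, row variables $(w_1,p_1)$ and column variables $(w_2,p_2)$. We bound its norm by the Schur test, using $|k|\le1_\Omega$.

Fix $(w_1,p_1)$. The map $p_2\mapsto(\Phi^t(p))_1$ has bounded first and second derivatives. Around a point where $|D_{12}|\ge\zeta$ there is therefore a disc of radius $\zeta/C$ on which it multiplies distances by at least $\zeta/C$. The set $\{|D_{12}|\ge\zeta\}$ is covered by $C\zeta^{-2}$ such discs. In each of them, the points mapped within $r_0$ of $w_1$ have area at most $Cr_0^2\zeta^{-2}$. Once $p_2$ is chosen, $w_2$ is confined to an area $Cr_0^2$. Every row integral of $|k|$ is thus at most $Cr_0^4\zeta^{-4}$.

The column integrals obey the same bound, by means of $D_{21}$. For $W^\Gamma$, the row variables are $(w_1,p_2)$ and the column variables are $(w_2,p_1)$, and we use $D_{11}$ and $D_{22}$. Consequently
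\[
\|W^R\|_\infty,\ \|W^\Gamma\|_\infty\le Cnm\,r_0^4\zeta^{-4}\le Cn^{9/20}.
\]
Since $\|\cdot\|_4^4\le\|\cdot\|_\infty^2\|\cdot\|_2^2$, we have shown that for some $\nu'>0$,
\begin{equation}
\label{finite}
\frac{\|U^t-W\|_2^2}{nm}\le Cn^{-\nu'},\qquad N(W)^4\le Cn^{-1/10}.
\end{equation}
Thus $\eta(U^t)\to0$. With Theorem~\ref{Thm1} and Appendix~\ref{AppC}, this proves part (a).

\subsection{The infinite-time average}

We now verify the spectral hypothesis of Theorem~\ref{Thm3}.

\begin{lemma}
\label{LemR}
Let the parameters lie outside a certain set of measure zero, or be of the explicit form in Theorem~\ref{Thm4}(c). Then for all $j_1\le j_2$ and every integer $q\ge1$, the hypothesis of Theorem~\ref{Thm3} holds with $g=8q$ and $\delta=4/q+9/n$.
\end{lemma}

\begin{proof}
Fix $j_1,j_2,q$. We first construct one triple $(\alpha,\beta,\gamma)$ with this property.

\emph{Weak kicks.} Use the basis $|a,b\rangle$ of eigenvectors of $J_{y_1},J_{y_2}$, with eigenvalues $a,b$. The eigenspaces of the rotation in Eq.~\eqref{floq} are labelled by $a+b$ modulo $4$, and $H_0$ changes $a+b$ by $0$ or $\pm2$. The compression of $H_0$ to these eigenspaces is therefore its part that conserves $a+b$,
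\[
\bar H=\text{const}-\tfrac12(\alpha J_{y_1}^2+\beta J_{y_2}^2)+\tfrac\gamma4(L_1^+L_2^-+L_1^-L_2^+),
\]
where $L_r^\pm$ are the ladder operators for $J_{y_r}$. If $H_0$ is replaced by $sH_0$, degenerate perturbation theory~\cite{Kato} gives the eigenphases of $U$ as
\begin{equation}
\label{phases}
\theta_{ab}=-\tfrac\pi2(a+b)-sE_{ab}+o(s),\qquad s\to0,
\end{equation}
where the $E_{ab}$ are the eigenvalues of $\bar H$, labelled within each block of fixed $a+b$.

In a block with $a+b\ne0$, the pairs $(a^2,b^2)$ are distinct. For generic $(\alpha,\beta)$, its eigenvalues are then simple at $\gamma=0$ and analytic in $\gamma$ nearby. We label them by continuation from $\gamma=0$. The coefficient of $\gamma^2/16$ in $E_{ab}$ is
\begin{equation}
E^{(2)}_{ab}=e(a+\tfrac12,b-\tfrac12)-e(a-\tfrac12,b+\tfrac12),\qquad
e(x,y)=\frac{(n^2/4-x^2)(m^2/4-y^2)}{\alpha x-\beta y}.
\end{equation}

\emph{The sets.} Keep the labels for which
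\[
1\le|a|<j_1,\qquad1\le|b|<j_2,\qquad a+b\ne0,\qquad\gcd(2a+1,2b-1)\le q.
\]
The first three conditions discard at most $9m$ labels. The last discards at most $\sum_{h>q}(2n/h)(2m/h)\le4nm/q$ more. Divide the remaining labels into $8q$ sets according to the signs of $a$, $b$ and $a+b$, and the value of the gcd.

Within one set, the rational functions $E^{(2)}_{ab}$ are linearly independent. Indeed, $E^{(2)}_{ab}$ has poles exactly at $\beta/\alpha=s_\pm$, where
\[
s_\pm=\frac{2a\pm1}{2b\mp1},\qquad s_+-s_-=\frac{a+b}{b^2-1/4}.
\]
Since the signs and the gcd are fixed, $s_+$ determines the label. In a nontrivial linear combination, choose the label with the largest $s_+$ if $a+b>0$, and the one with the smallest $s_+$ if $a+b<0$. No other term has a pole there, so the combination is not zero.

Now choose a generic real $(\alpha,\beta)$, so that $E_k^{(2)}+E_l^{(2)}\ne E_{k'}^{(2)}+E_{l'}^{(2)}$ for all distinct unordered pairs of labels from a common set. The same inequalities then hold for the $E_k$ at a small $\gamma\ne0$, by analyticity. By Eq.~\eqref{phases} they hold modulo $2\pi$ for the $\theta_k$ at a small $s>0$. So $(s\alpha,s\beta,s\gamma)$ has the required property.

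\emph{Other parameters.} Let $z=(z_k)$ be the eigenvalues of $U$. Let $\mathcal P$ run over all ways of discarding at most $\delta nm$ indices and dividing the rest into $8q$ possibly empty sets. Let $F_{\mathcal P}(z)$ be the product of $z_kz_l-z_{k'}z_{l'}$ over all distinct unordered pairs $\{k,l\},\{k',l'\}$ from a common set, with $k=l$ or $k'=l'$ allowed. Since $|z_k|=1$, the required property is equivalent to
\[
\sum_{\mathcal P}F_{\mathcal P}(z)F_{\mathcal P}(z^{-1})\ne0.
\]
This sum is a symmetric Laurent polynomial with integer coefficients. It is therefore a polynomial with rational coefficients in the entries of $U$ and $U^\dagger$. In the $J_z$ basis, the rotation through $\pi/2$ has algebraic entries. Hence the sum is a Laurent polynomial in $e^{i\alpha/4},e^{i\beta/4},e^{i\gamma/4}$ with algebraic coefficients. We have shown that it is not identically zero, so its real zeros form a null set. We take the union of these sets over the countably many $(j_1,j_2,q)$.

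For the explicit parameters, $\alpha,\beta,\gamma$ are algebraic. They are linearly independent over $\mathbb Q$, because $x^3-2$ is irreducible over $\mathbb Q(\sqrt{j_1j_2})$. By the Lindemann--Weierstrass theorem~\cite{Baker}, exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent. So the Laurent polynomial does not vanish at these parameters.
\end{proof}

We apply Theorem~\ref{Thm3} with $t_i=2i$. By Eq.~\eqref{finite}, all terms of $\xi$ with $i\ne j$ tend to zero. Therefore
\[
\limsup_{j_1\to\infty}\overline{\eta(U^t)}\le\frac2{\sqrt q}+8q\Big(\frac4T\Big)^{1/4}.
\]
Letting $T\to\infty$ and then $q\to\infty$ shows that $\overline{\eta(U^t)}\to0$. Part (c) follows from Theorem~\ref{Thm1}, Jensen's inequality and Appendix~\ref{AppC}.

\section{Summary and Outlook}
\label{SecSum}

We have characterized the bipartite unitaries which produce the MP law from Haar-random product states, for large subsystems of comparable dimension. Every such unitary also reproduces, asymptotically, the spectral densities, mean root fidelities and mean-square Bures distances of Ref.~\cite{LAK}. Coupled kicked tops do so after any fixed number $t\ge2$ of kicks for all nonzero couplings, and in the infinite-time average for almost all parameters. In both cases their entropy approaches Page's value. Arbitrarily weak kicks are allowed, so for these initial states the agreement with random matrix theory is not evidence of strong chaos.

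Our results concern global spectral quantities at leading order. They do not determine fluctuations such as the variance found in Ref.~\cite{LK}, and we do not know whether the exceptional set in Theorem~\ref{Thm4}(c) can be removed. The long-time problem for spin-coherent initial states also remains open. There the numerical results depend on the classical phase portrait~\cite{DK}, and we expect a proof to require information about classical ergodicity.

\appendix

\section{Necessity of the condition $\eta(V)\to0$}
\label{AppA}

Assume (iii) of Theorem~\ref{Thm2}. Since $|u|^2|v|^2/nm\to1$ in probability, the mean eigenvalue distribution of $X_VX_V^\dagger/m$ also converges to the MP law. Its mean is exactly $1$. Let $X^\circ$ be obtained from $X_V$ by lowering every singular value above $2\sqrt m$ to $2\sqrt m$. Because $(\sqrt x-2)_+^2\le x-\min(x,4)$,
\begin{equation}
\label{clip}
\E\|X_V-X^\circ\|_2^2=o(nm),\qquad\E\|X^\circ\|_4^4=(1+1/c+o(1))\,nm^2.
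\end{equation}
Set $W_{ab}=\E[\bar u_a\bar v_bX^\circ]$. Then $X_W$ is the orthogonal projection of $X^\circ$ onto the bilinear functions of $u,v$. This projection fixes $X_V$, so $\|V-W\|_2^2=o(nm)$ and $\E\|X_W-X^\circ\|_2^2=o(nm)$.

We use the noncommutative Khintchine inequality~\cite{LP,Pisier} in the form
\[
\E\Big\|\sum_au_aY_a\Big\|_6^6\le C\Big(\Big\|\sum_aY_aY_a^\dagger\Big\|_3^3+\Big\|\sum_aY_a^\dagger Y_a\Big\|_3^3\Big),
\]
valid for deterministic matrices $Y_a$. If $Y_a=\E_u[\bar u_aY]$ for a random matrix $Y$, Bessel's inequality gives $\sum Y_aY_a^\dagger\le\E_uYY^\dagger$ and $\sum Y_a^\dagger Y_a\le\E_uY^\dagger Y$. By Jensen's inequality, the right side above is then at most $C\,\E_u\|Y\|_6^6$. Applying this in $u$ and then in $v$, we obtain
\[
\E\|X_W\|_6^6\le C\,\E\|X^\circ\|_6^6\le Cnm^3.
\]
The inequality $\E\|Y\|_4^4\le(\E\|Y\|_2^2\;\E\|Y\|_6^6)^{1/2}$ now gives $\E\|X_W-X^\circ\|_4^4=o(nm^2)$. By Eq.~\eqref{clip}, the left side of Eq.~\eqref{wick} is therefore $(1+1/c+o(1))nm^2$. By the Cauchy--Schwarz inequality, the first two terms on its right side already add up to at least
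\[
\|W\|_2^4\,(1/n+1/m)=(1+1/c+o(1))\,nm^2.
\]
Hence $N(W)\to0$, and so $\eta(V)\to0$.

\section{Jacobians of the classical map}
\label{AppB}

We prove Lemma~\ref{LemJ}. The $D_{rs}$ are real analytic in $p$ and in the ratio $j_2/j_1$. It suffices to show that, for each value of the ratio, none of them vanishes identically in $p$. In that case every point has a coordinate neighbourhood on which some directional derivative of finite order is bounded away from zero, also for nearby ratios. The lemma then follows from compactness, Fubini's theorem and the sublevel estimate~\cite{CCW}: if $|F^{(k)}|\ge1$ on an interval, then $|F|<\zeta$ on a set of length at most $C_k\zeta^{1/k}$.

The map $p_r\mapsto(\Phi^t(p))_r$ is homotopic to the identity, as is seen by scaling all rotation angles to zero. It has degree one, so $D_{11}$ and $D_{22}$ are not identically zero.

For $D_{12}$ and $D_{21}$, note that $\Phi$ and the area forms extend holomorphically to the product of the complex quadrics $x_r^2+y_r^2+z_r^2=1$. A holomorphic function on this connected manifold that vanishes at all real points vanishes identically. It is therefore enough to find one complex point where $D_{12}D_{21}\ne0$.

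Write $x=(x_1,x_2)^T$ and $z=(z_1,z_2)^T$. Consider the initial points with
\begin{equation}
\label{orbits}
z=0,\qquad Kx\in2\pi\mathbb Z^2,\qquad y_r^2=1-x_r^2\ne0.
\end{equation}
Along their orbits all the angles $\vartheta_r$ are multiples of $2\pi$, and $Y=\mathrm{diag}(y_1,y_2)$ is constant. In the local coordinates $(x,z)$, each step has the linearization
\[
\delta x'=YK\,\delta x+\delta z,\qquad\delta z'=-\delta x.
\]
Define matrices $P_k$ and numbers $h_k$, both zero for $k<0$, by
\[
\sum_kP_ks^k=(1-YKs+s^2)^{-1},\qquad\sum_kh_ks^k=\frac1{\det(1-YKs+s^2)}.
\]
After $t$ steps, $\delta x_t=P_t\,\delta x+P_{t-1}\,\delta z$ and $\delta z_t=-P_{t-1}\,\delta x-P_{t-2}\,\delta z$. Cramer's rule gives $(P_k)_{rs}=(YK)_{rs}h_{k-1}$ for $r\ne s$, and $(YK)_{rs}\ne0$ because $\epsilon\ne0$. Thus $D_{12}$ and $D_{21}$ are nonzero multiples of
\[
\Pi_t=h_{t-2}^2-h_{t-1}h_{t-3}.
\]
This is a polynomial in $\tr YK$ and $\det YK$. When both are zero, $h_{2k}=(-1)^k(k+1)$ and the odd $h_k$ vanish, so $\Pi_t>0$ for every $t\ge2$. In particular, $\Pi_t$ is a nonzero polynomial in $(y_1,y_2)$.

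Suppose that $K$ is invertible. The product of $y_1y_2\Pi_t$ over the four sign choices $(\pm y_1,\pm y_2)$ is a nonzero polynomial in $y_1^2,y_2^2$, and hence in $x_1,x_2$. It cannot vanish on the whole lattice $2\pi K^{-1}\mathbb Z^2$. So $\Pi_t\ne0$ at some point of the form~\eqref{orbits}.

Suppose instead that $K$ is singular. Then $\Pi_t$ is a nonzero polynomial in the single variable $\kappa_1y_1+\kappa_2y_2$, and $\kappa_1\kappa_2=\epsilon^2>0$. As $x$ runs over small real vectors in the kernel of $K$, with $y_r>0$, this variable fills an interval. Again $\Pi_t\ne0$ at some point of the form~\eqref{orbits}.

\section{The entropy}
\label{AppC}

Let $x_j\in[0,n]$ be the eigenvalues of $n\rho_V$, so that $\ln n-S(\rho_V)=n^{-1}\sum_jx_j\ln x_j$. We must control the weight of the large eigenvalues,
\[
w_R(V)=\E\,\frac1n\sum_{x_j>R}x_j.
\]
Given any $W'$, take $W$ as in Eq.~\eqref{trim}. Equation~\eqref{wick} gives $\E\|X_W\|_4^4\le(32+N(W')^4)nm^2$. The spectral projection $P$ of $n\rho_V$ for $(R,\infty)$ has rank at most $n/R$, so
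\[
\|PX_V\|_2\le\|X_V-X_W\|_2+(n/R)^{1/4}\|X_W\|_4.
\]
Since $|u||v|$ is independent of $\rho_V$, we have $\E\|PX_V\|_2^2=nm\,w_R(V)$. It follows that
\begin{equation}
\label{tail}
w_R(V)\le C\left[\frac{\|V-W'\|_2^2}{nm}+\frac{1+N(W')^2}{\sqrt R}\right].
\end{equation}

Let $1\le R\le n$. In case (a) of Theorem~\ref{Thm4}, Eq.~\eqref{finite} gives $w_R(U^t)\le C(R^{-\nu'}+R^{-1/2})$. In case (c), take $W'=\sum_IU_I^t$ with the sets of Lemma~\ref{LemR} and $q=\lceil R^{1/6}\rceil$. Equation~\eqref{class} gives $\overline{N(W')^2}\le Cq^2$, and so $\overline{w_R(U^t)}\le CR^{-1/6}$. In both cases the constants do not depend on $n$.

Replacing $x_j$ by $\min(x_j,R_0)$, with $1\le R_0\le n$, changes $n^{-1}\sum_jx_j\ln x_j$ in mean absolute value by at most
\[
w_{R_0}\ln R_0+\int_{R_0}^nw_R\,\frac{dR}R.
\]
This, or its time average in case (c), tends to zero as $R_0\to\infty$, uniformly in $n$. For fixed $R_0\ge4$, the truncated function is a bounded Lipschitz function of $\sqrt x$. By Theorem~\ref{Thm1} with $\sigma$ maximally mixed, the truncated sum converges in mean to the integral of $x\ln x$ against the MP law. That integral equals $1/2c$~\cite{Page}. This completes the proof of Theorem~\ref{Thm4}.

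\end{document}
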